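# Minimax estimation of a restricted mean vector for exponential families on convex cones

Claude

*Autonomous unpublished manuscript*

**Summary**

For a gamma observation, the best multiple of $X$ is a minimax estimator of the mean, with or without a lower bound. We ask whether this persists for a mean vector. For all $d$-parameter exponential families with a log-concave homogeneous carrier on a convex cone, and for arbitrary restrictions on the mean, we give a necessary and sufficient condition for the best multiple to be minimax under information-normalized quadratic loss. No transitive group is required. For exponential models, $X/2$ is minimax exactly when linear images of the cone and of the restricted parameter space converge together to an orthant. For gamma models with shape $\alpha$ and a carrier not vanishing at the boundary, minimaxity under a lower bound holds for every cone if and only if $\alpha\ge d^2/2$. The lower-bound minimax results extend to discrete models.

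*AMS subject classifications:* 62C20, 62F10, 62F30, 62H12.

*Keywords and phrases:* Convex cone; Exponential family; Isoperimetric inequality; Log-concavity; Minimax; Restricted parameters.

## 1. Introduction

A lower bound on a parameter often leaves the minimax risk unchanged. This was shown for a gamma mean by van Eeden (1995), and for many invariant problems by Marchand & Strawderman (2012). Marchand, Rancourt & Strawderman (2021) dispensed with invariance for one-parameter exponential families with mean $\theta$ and variance $V(\theta)$. Their Theorem 2.2 assumes that $\lambda(\theta)=V(\theta)/\theta^2$ has a finite limit $\lambda$ at infinity and that the condition of Karlin (1958) holds. It concludes that $X/(1+\lambda)$ is minimax on every half-line $\theta\ge\theta_0$, under squared error divided by its own risk.

Is this a one-dimensional phenomenon? We study the question where the analogue of $\lambda(\theta)$ is constant. Let $K\subset\mathbb R^d$ be a proper cone, that is, a closed convex cone with non-empty interior $\Theta$ and containing no line. Let

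$$X\sim p_\theta(x)=f(x)\,e^{\eta\cdot x-A(\eta)}\,\mathbb I_\Theta(x),\tag{1.1}$$

where $f>0$ is log-concave and homogeneous of degree $\alpha-d\ge0$. Equivalently, $f$ is proportional to the $(\alpha-d)$th power of a positive concave function that is homogeneous of degree one. In particular, $f(x+y)\ge f(x)$ for $y\in K$.

The natural parameter space is $N=\{\eta:\eta\cdot x<0\text{ on }K\setminus\{0\}\}$. The mean $\theta=\nabla A(\eta)$ maps $N$ diffeomorphically onto $\Theta$ (Brown, 1986), and $\eta$ will always denote the natural parameter corresponding to $\theta$. Let $V(\theta)=\nabla^2A(\eta)$. Since $A(t\eta)=A(\eta)-\alpha\log t$, we have

$$\eta\cdot\theta=-\alpha,\qquad V\eta=-\theta,\qquad \lambda:=\frac{d}{\theta^\top V^{-1}\theta}=\frac d\alpha .$$

We estimate $\theta$ in a non-empty set $\Theta_0\subset\Theta$ under the loss

$$\|\delta-\theta\|_\theta^2=(\delta-\theta)^\top V(\theta)^{-1}(\delta-\theta).\tag{1.2}$$

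The best multiple of $X$ is $\delta_\lambda(X)=X/(1+\lambda)$, with constant risk $d/(1+\lambda)$. A *lower bound* is a restriction $\theta\in\theta_0+K$ with $\theta_0\in K$.

Invariance decides some cases. For independent gamma variables with a common shape, the Hunt–Stein theorem gives minimaxity (see Bondar & Milnes, 1981). For Wishart matrices, triangular estimators have smaller constant risk (James & Stein, 1961; Olkin & Selliah, 1977). Konno (2007) treats symmetric cones under Stein's loss. These arguments need a transitive group, whereas a general cone has no symmetries besides dilations. Information inequalities (e.g., Brown & Low, 1991) need no group, but give only sufficient conditions for minimaxity.

Theorem 2.1 gives a necessary and sufficient condition for every model (1.1) and every $\Theta_0$. It relates minimaxity to an isoperimetric constant, in the spirit of the relation between admissibility and recurrence found by Brown (1971). The main step turns a solution of a differential inequality into an estimator with smaller maximum risk.

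Section 3 makes the condition explicit. Theorem 3.1 settles the exponential case $\alpha=d$. For instance, under a lower bound, $X/2$ is minimax for all polyhedral cones but for no circular cone with $d\ge3$. Theorem 3.2 gives the sharp threshold $\alpha=d^2/2$ for gamma models.

## 2. Main results

### 2.1. An isoperimetric criterion

Write $\|\xi\|_\theta^*=(\xi^\top V(\theta)\xi)^{1/2}$, and consider the conjugate prior density $\pi(\theta)=e^{-\lambda A(\eta)}$. It satisfies $\nabla\log\pi=-\lambda V^{-1}\theta=\lambda\eta$ and $\pi(t\theta)=t^{-d}\pi(\theta)$. For open $U\subset\Theta$, set

$$J(U)=\inf_h\frac{\int\|\nabla h\|^*_\theta\,\pi\,d\theta}{\int h\,\pi\,d\theta},\tag{2.1}$$

where $h\ge0$ ranges over non-zero Lipschitz functions with compact support in $U$. This quantity is unaffected by linear changes of coordinates. For $0<\rho\le1/2$, let

$$\Theta_0^\rho=\{\theta':\|\theta'-\theta\|_\theta<\rho\text{ for some }\theta\in\Theta_0\}.$$

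This is an open subset of $\Theta$ by Lemma 2.1 below.

**Theorem 2.1.** *Under model (1.1) and loss (1.2), $\delta_\lambda$ is minimax for $\theta\in\Theta_0$ if and only if $J(\Theta_0^\rho)=0$ for all $\rho\in(0,1/2]$.*

Both directions use the following identity. Let $\delta=\delta_\lambda+g$ have finite risk on an open set, and put $b(\theta)=\mathbb E_\theta g(X)$. Since $\nabla_\theta p_\theta(x)=V^{-1}(x-\theta)p_\theta(x)$, expanding the square gives, on that set,

$$R(\theta,\delta)-R(\theta,\delta_\lambda)=\frac{2}{1+\lambda}\,\mathcal Db(\theta)+\mathbb E_\theta\|g(X)\|_\theta^2,\qquad \mathcal Db:=\frac{\operatorname{div}(\pi b)}{\pi}.\tag{2.2}$$

We also need bounds that are uniform in $\theta$. Write $x\sim_\Lambda\theta$ when both $\Lambda\theta-x$ and $\Lambda x-\theta$ lie in $K$. Bounds of the next type are familiar for barrier functions (Güler, 1996; Bubeck & Eldan, 2019). Lemmas 2.1, 2.2 and 3.1 are proved in the Appendix.

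**Lemma 2.1.** *For $x,\theta\in\Theta$, the following hold with positive constants depending only on $d$ and $\alpha$.*

**(a)** *If $y\in K$, then $\|y\|_\theta\le|\eta\cdot y|$. If $\xi$ is non-negative on $K$, then $\|\xi\|_\theta^*\le\xi\cdot\theta$. If $\|v\|_\theta\le1$, then $\theta+v\in K$.*

**(b)** *We have $\|v\|_\theta\le|\eta\cdot x|\,\|v\|_x$ for all $v$. If $x\sim_\Lambda\theta$, then $|\eta\cdot x|\le\alpha\Lambda$ and $\pi(x)\le\Lambda^d\pi(\theta)$. If $\|x-\theta\|_\theta\le1/2$, then $x\sim_2\theta$.*

**(c)** *If $x\sim_2\theta$, then $c\le p_\theta(x)\sqrt{\det V(\theta)}\le C$.*

**(d)** *Under $p_\theta$, $|\eta\cdot X|$ is Gamma$(\alpha,1)$. In linear coordinates with $V(x)=I$, the derivatives of orders one to three of $\eta\mapsto\theta$ and of its inverse are bounded by $C$ on $\{\theta\sim_2x\}$.*

### 2.2. Non-minimaxity results

For a $C^1$ function $H$ on $\mathbb R^d$, let $[H]=\sup_\zeta e^{-|\zeta|/2}\{|H(\zeta)|+|\nabla H(\zeta)|\}$. Write $\widehat\gamma(\zeta)=\int\gamma(z)e^{\zeta\cdot z}dz$. The next lemma is a variant of classical weighted approximation results.

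**Lemma 2.2.** *For $H\in C_c^\infty(\mathbb R^d,\mathbb R^d)$ and $\epsilon>0$, there is a bounded measurable $\gamma$, supported in $\{|z|\le1/4\}$, with $[H-\widehat\gamma]<\epsilon$.*

**Proof of necessity in Theorem 2.1.** Suppose that $J=J(U)>0$ for $U=\Theta_0^\rho$. We construct an estimator whose maximum risk on $\Theta_0$ is below $d/(1+\lambda)$. Constants may now depend on $\rho$ and $J$.

**(I) A smooth solution of the differential inequality.** Applying (2.1) to $|h|$ gives $J|\int h\pi|\le\int\|\nabla h\|^*_\theta\pi$ for $h\in C_c^1(U)$. By the Hahn–Banach theorem and $L^1$–$L^\infty$ duality, there is a Borel field $W$ on $\Theta$ with $\|W(x)\|_x\le1$ and

$$\int W\cdot\nabla h\;\pi\,dx=J\int h\,\pi\,dx\qquad\text{for all }h\in C_c^1(U).\tag{2.3}$$

Let $r=\rho/(4\alpha)$. Take a smooth $\kappa\ge0$ equal to $1$ on $[0,r^2/4]$ and to $0$ on $[r^2,\infty)$. With $\dot V_x$ the derivative of $V$ at $x$ in the direction $W(x)$, set

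$$k(x,\theta)=\frac{\kappa(\|\theta-x\|_x^2)}{\sqrt{\det V(x)}},\qquad a_x(\theta)=W(x)+\tfrac12\dot V_xV(x)^{-1}(\theta-x).$$

Direct differentiation gives $W(x)\cdot\nabla_xk=-\operatorname{div}_\theta(k\,a_x)$. Define

$$B_x(\theta)=k(x,\theta)\,a_x(\theta)\,\frac{\pi(x)}{\pi(\theta)},\qquad B(\theta)=\int_\Theta B_x(\theta)\,dx .$$

By Lemma 2.1(b), $k(x,\theta)\ne0$ implies $x\sim_2\theta$ and $\|x-\theta\|_\theta\le\rho/2$. For $\theta\in\Theta_0$ we may therefore take $h=k(\cdot,\theta)$ in (2.3), which yields

$$\mathcal DB(\theta)=-J\int k(x,\theta)\frac{\pi(x)}{\pi(\theta)}\,dx\le-c_0<0,\qquad\theta\in\Theta_0.\tag{2.4}$$

The bound is uniform because the integrand is at least $c/\sqrt{\det V(\theta)}$ on $\{\|x-\theta\|_\theta\le r/(4\alpha)\}$.

**(II) Approximation of $B$ by an expectation.** Let $S_x=V(x)^{1/2}$, and define $H_x$ by

$$B_x(\theta)=p_\theta(x)\,S_xH_x(S_x\eta),$$

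with $H_x=0$ outside $S_xN$. Here $\zeta=S_x\eta$ is the natural parameter in coordinates with $V(x)=I$, and $|\zeta|\le|\eta\cdot x|$ by Lemma 2.1(a). Parts (b)–(d) show that the $H_x$ are smooth, supported in $\{|\zeta|\le2\alpha\}$, and bounded in $C^2$ uniformly in $x$. They thus form a precompact family for $[\,\cdot\,]$.

Given $\epsilon>0$, Lemma 2.2 then provides a *finite* list of functions $\gamma$ such that each $H_x$ is within $\epsilon$ of some $\widehat\gamma$. Let $\gamma_x$ be the first suitable member of the list; this choice is measurable in $x$. Set

$$g(y)=\int_\Theta\frac{f(x)}{f(y)}\,S_x\,\gamma_x\big(S_x^{-1}(y-x)\big)\,\frac{dx}{\det S_x}.$$

Only points with $\|y-x\|_x\le1/4$ contribute. For these, $x\sim_2y$, $\|x-y\|_y\le\alpha/2$ and $f(x)\le2^{\alpha-d}f(y)$. Hence $\|g(y)\|_y\le C_\epsilon$, and Lemma 2.1(b), (d) give

$$\mathbb E_\theta\|g(X)\|_\theta^2\le\alpha(\alpha+1)C_\epsilon^2\qquad\text{for all }\theta.\tag{2.5}$$

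Put $b(\theta)=\mathbb E_\theta g(X)$ and $G_x=\widehat\gamma_x-H_x$. Fubini's theorem and the substitution $y=x+S_xz$ give

$$b(\theta)-B(\theta)=\int p_\theta(x)\,S_xG_x(S_x\eta)\,dx.$$

**(III) The improvement.** With $V=V(\theta)$, and with $G_x$ and its Jacobian evaluated at $S_x\eta$, differentiation gives

$$\mathcal D(b-B)(\theta)=\int p_\theta(x)\Big\{\big(x-(1+\lambda)\theta\big)^\top V^{-1}S_xG_x+\operatorname{tr}\big(\nabla G_x\,S_xV^{-1}S_x\big)\Big\}dx .$$

Let $\tau=|\eta\cdot x|$. Lemma 2.1 gives $\|x\|_\theta\le\tau$, $|S_x\eta|\le\tau$ and $S_xV^{-1}S_x\le\tau^2I$. The expression in braces is therefore at most $C\epsilon(1+\tau)^2e^{\tau/2}$ in absolute value. The same estimates justify differentiation under the integral sign.

Since $\tau$ is Gamma$(\alpha,1)$, we get $|\mathcal D(b-B)|\le C'\epsilon$, with $C'$ independent of $\theta$ and $\epsilon$. Choose $\epsilon\le c_0/(2C')$. By (2.2), (2.4) and (2.5), for $t>0$,

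$$\sup_{\theta\in\Theta_0}R(\theta,\delta_\lambda+tg)\le\frac{d}{1+\lambda}-\frac{c_0t}{1+\lambda}+\alpha(\alpha+1)C_\epsilon^2t^2 .$$

For small $t$, the right side is less than $d/(1+\lambda)$. □

### 2.3. Minimaxity results

Definition (2.1) and identity (2.2) apply to any $d$-parameter natural exponential family, at interior natural parameters, and to any $\lambda\ge0$. The next lemma holds in that generality. It plays the part of the Cramér–Rao argument of Marchand, Rancourt & Strawderman (2021).

**Lemma 2.3.** *If $R(\theta,\delta)+\epsilon\le R(\theta,\delta_\lambda)\le M$ on an open set $U$, with $\epsilon>0$, then $J(U)\ge\epsilon/(4\sqrt M)$.*

**Proof.** In (2.2) we have $\mathcal Db\le-\epsilon/2$ and $\|b\|_\theta\le2\sqrt M$. For $h$ as in (2.1), integration by parts gives

$$\frac\epsilon2\int h\pi\le-\int h\operatorname{div}(\pi b)=\int(\nabla h\cdot b)\,\pi\le2\sqrt M\int\|\nabla h\|_\theta^*\,\pi.\qquad\square$$

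**Proof of sufficiency in Theorem 2.1.** Suppose that $\sup_{\Theta_0}R(\theta,\delta)<d/(1+\lambda)$. We transfer this inequality to some $\Theta_0^\rho$.

Let $\theta\in\Theta_0$ and $\|\theta'-\theta\|_\theta<\rho$. Along the segment $\theta_t$ from $\theta$ to $\theta'$, Lemma 2.1 gives, for $y\in K$,

$$\Big|\frac{d}{dt}\,\eta_t\cdot y\Big|\le\|\theta'-\theta\|_{\theta_t}\|y\|_{\theta_t}\le2\alpha\rho\,|\eta_t\cdot y|.$$

With $s=e^{2\alpha\rho}$, it follows that $s^2\eta\cdot y\le s\eta'\cdot y\le\eta\cdot y$ on $K$. Thus $p_{\theta'/s}\le s^{2\alpha}p_\theta$. In the same way $p_{\theta/s}\le s^{2\alpha}p_{\theta'}$, which gives $V(\theta)\le s^{2\alpha+2}V(\theta')$. For $\tilde\delta(x)=s\,\delta(x/s)$, we obtain

$$R(\theta',\tilde\delta)=\mathbb E_{\theta'/s}\|s\delta(X)-\theta'\|_{\theta'}^2\le s^{4\alpha+2}\Big\{s\sqrt{R(\theta,\delta)}+(s-1)\sqrt\alpha+\rho\Big\}^2.$$

For small $\rho$, the maximum risk of $\tilde\delta$ on $\Theta_0^\rho$ is therefore below $d/(1+\lambda)$. Lemma 2.3 gives $J(\Theta_0^\rho)>0$. □

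**Corollary 2.1.** *If $J(\Theta)=0$, then $\delta_\lambda$ is minimax under every lower bound. If $J(\Theta)>0$, it is minimax for no $\Theta_0$.*

**Proof.** The quotient in (2.1) is unchanged when $h(\theta)$ is replaced by $h(\theta/t)$, and for large $t$ the latter is supported in $\theta_0+\Theta$. The second claim follows from $J(\Theta_0^\rho)\ge J(\Theta)$. □

**Remark 2.1.** The sum of $n$ independent observations again follows (1.1), with shape $n\alpha$, mean $n\theta$, covariance $nV(\theta)$ and the same prior $e^{-\lambda A}$. By Theorem 2.1, the minimaxity of $\sum X_i/(n+\lambda)$ for $\theta\in\Theta_0$ does not depend on $n$.

As in dimension one, minimaxity under a lower bound requires homogeneity only at infinity.

**Corollary 2.2.** *Suppose that $J(\Theta)=0$ for model (1.1). Consider another natural exponential family, whose cumulant function $\tilde A$ is finite on $N$ and satisfies $\tilde A(\eta/t)-c_t\to A(\eta)$ on $N$ as $t\to\infty$, for some constants $c_t$. In that family, $\delta_\lambda$ is minimax under every lower bound for the loss $\|\delta-\theta\|_\theta^2/w(\theta)$, where $w(\theta)=\mathbb E_\theta\|\delta_\lambda(X)-\theta\|_\theta^2$.*

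**Proof.** Suppose that some estimator has maximum risk $1-\epsilon<1$, and fix $h$ as in (2.1). Laplace transforms that converge on an open set converge locally uniformly with all their derivatives. Hence, near the support of $h$, the functions $V$, $\pi$ (up to a constant factor) and $w$ of the family of $X/t$ converge uniformly to those of (1.1).

For large $t$, this neighbourhood lies in the rescaled restricted space, and $d/(1+\lambda)^2\le w\le d$ on it. Lemma 2.3 bounds the quotient for $h$ below by a positive constant independent of $h$ and $t$. Letting $t\to\infty$ gives $J(\Theta)>0$, a contradiction. □

By convergence of Riemann sums, the corollary covers the discrete models $\mathbb P(X=x)\propto f(x)e^{\eta\cdot x}$ on $\Theta\cap\mathbb Z^d$, with $c_t=\alpha\log t$.

## 3. Explicit conditions for exponential and gamma models

### 3.1. Exponential models

Here $f=1$, $\alpha=d$ and $\delta_\lambda(X)=X/2$. Let $O=[0,\infty)^d$. For sets, $E_j\to E$ means that $\operatorname{dist}(x,E_j)\to\operatorname{dist}(x,E)$ for every $x$.

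**Theorem 3.1.** *Let $f=1$. Then $X/2$ is minimax for $\theta\in\Theta_0$ if and only if there are invertible matrices $T_j$ such that $T_jK\to O$ and $T_j\Theta_0\to O$.*

The condition on $K$ comes from Hilbert geometry. Vernicos (2009) showed that a convex body with a polytope among its projective limits has Cheeger constant zero, and conjectured the converse; the planar case is due to Colbois & Vernicos (2006). The geometric step below is a statement of that type, for the Fisher metric and with a restriction added. We prove it directly.

We use a form of the compactness theorem of Benzécri (1960). Let $\mathcal P$ be the set of pairs $(K',\theta')$, with $K'$ a proper cone, for which the exponential model on $K'$ has covariance $I$ at the mean $\theta'$. For such pairs $\eta'=-\theta'$ and $|\theta'|=\sqrt d$, and Lemma 2.1(a) gives

$$\{y:|y-\theta'|\le1\}\subset K'\subset\{y:|y|\le\theta'\cdot y\}.$$

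In particular, $e^{\eta'\cdot y}\le e^{-|y|}$ on $K'$. By Blaschke's selection theorem and dominated convergence, $\mathcal P$ is a compact metrizable space. Expectations of continuous functions of polynomial growth are continuous on it.

Let $T_\theta$ be the lower triangular matrix with positive diagonal such that $T_\theta V(\theta)T_\theta^\top=I$, and put $P(\theta)=(T_\theta K,T_\theta\theta)\in\mathcal P$. Let $\mathcal P_i$ consist of the pairs whose cone is a product of half-lines in the first $i$ coordinates with a cone in the others. Thus $\mathcal P_0=\mathcal P$, and $\mathcal P_d$ consists of $2^d$ pairs, one for each orthant.

**Lemma 3.1.** *For $i=1,\dots,d$, there are a continuous function $D_i$ on $\mathcal P$ and a $C^1$ field $B_i$ on $\Theta$ such that $\sup_\theta\|B_i(\theta)\|_\theta<\infty$ and $\mathcal DB_i(\theta)=D_i(P(\theta))$. On $\mathcal P_{i-1}$ we have $D_i\ge0$, with equality only at points of $\mathcal P_i$.*

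**Proof of Theorem 3.1.** *Sufficiency.* For the cone $O$, we have $V=\operatorname{diag}(\theta_i^2)$ and $\pi=\prod\theta_i^{-1}$. In logarithmic coordinates, the quotient in (2.1) is the Euclidean one, so it can be made arbitrarily small. Fix $h$ with small quotient.

By dominated convergence, the cumulant functions of $T_jK$ converge to that of $O$, locally uniformly with all derivatives. The corresponding $V$ and $\pi$ thus converge uniformly near the support of $h$. Since $T_j\Theta_0\to O$, this support lies in $(T_j\Theta_0)^\rho$ for large $j$. Hence $J(\Theta_0^\rho)=0$ for every $\rho$, and Theorem 2.1 applies.

*Necessity.* By Theorem 2.1, there are functions $h_j\ge0$ supported in $\Theta_0^{1/j}$ with $\int h_j\pi=1$ and $\epsilon_j=\int\|\nabla h_j\|_\theta^*\pi\to0$. Let $\vartheta_j$ have density $h_j\pi$. Integration by parts gives $|\mathbb ED_i(P(\vartheta_j))|\le C\epsilon_j$.

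Every weak limit point $\mu$ of the laws of $P(\vartheta_j)$ therefore satisfies $\int D_i\,d\mu=0$ for all $i$. By Lemma 3.1, $\mu(\mathcal P_{i-1})=1$ implies $\mu(\mathcal P_i)=1$. Hence

$$\operatorname{dist}\big(P(\vartheta_j),\mathcal P_d\big)\to0\quad\text{in probability.}\tag{3.1}$$

To control the restriction, let

$$\omega_{j,\Lambda}(\theta)=\frac{\operatorname{vol}\{\theta'\sim_\Lambda\theta:h_j(\theta')=0\}}{\sqrt{\det V(\theta)}}.$$

Then

$$\mathbb E\,\omega_{j,\Lambda}(\vartheta_j)\le\iint_{\theta'\sim_\Lambda\theta}|h_j(\theta)-h_j(\theta')|\,\frac{\pi(\theta)}{\sqrt{\det V(\theta)}}\,d\theta\,d\theta'\le C_\Lambda\epsilon_j.\tag{3.2}$$

For the last inequality, put $v=\theta'-\theta$ and $x=\theta+tv$, and bound the difference by $\int_0^1\|\nabla h_j(x)\|_x^*\|v\|_x\,dt$. Since $x\sim_\Lambda\theta$, Lemma 2.1 gives $\|v\|_x\le C_\Lambda$. It also allows us to evaluate $\pi$ and $V$ at $x$, at the cost of a constant. Changing variables to $(x,v)$, with Jacobian one, and integrating out $v$ gives (3.2).

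By (3.1), (3.2) and a diagonal argument, along a subsequence there are points $\theta_j$ such that $P(\theta_j)$ converges to an element of $\mathcal P_d$ and $\omega_{j,\Lambda}(\theta_j)\to0$ for every $\Lambda$. Let $T_j$ be $T_{\theta_j}$ with the signs of its rows adjusted so that $T_jK\to O$ and $T_j\theta_j\to(1,\dots,1)$.

Let $E$ be a closed ball of positive radius in the interior of $O$. For some $\Lambda$ and all large $j$, every $\theta'\in T_j^{-1}E$ satisfies $\theta'\sim_\Lambda\theta_j$. Since $\omega_{j,\Lambda}(\theta_j)\to0$, one such point eventually has $h_j(\theta')>0$, and so lies in $\Theta_0^{1/j}$. Lemma 2.1(b) gives $\operatorname{dist}(E,T_j\Theta_0)\le C_\Lambda/j$. As $E$ is arbitrary and $T_j\Theta_0\subset T_jK$, we conclude that $T_j\Theta_0\to O$. □

### 3.2. Gamma models

Let $d\ge2$, and choose coordinates with $K=\{t(1,y):t\ge0,\ y\in\Omega\}$, where $\Omega\subset\mathbb R^{d-1}$ is a convex body with $0$ in its interior. We consider carriers that do not vanish at the boundary, such as $f(x)=x_1^{\alpha-d}$.

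**Theorem 3.2.** *Assume that $f(1,y)$ is bounded away from zero on the interior of $\Omega$.*

**(a)** *If $\alpha\ge d^2/2$, then $\delta_\lambda$ is minimax under every lower bound, whatever the cone.*

**(b)** *If $\alpha<d^2/2$ and $\partial\Omega$ is $C^2$ with positive Gaussian curvature, then $\delta_\lambda$ is minimax for no $\Theta_0$.*

**Proof.** Write $\theta=t(1,y)$ and $u(y)=\operatorname{vol}_{d-1}(\Omega\cap(2y-\Omega))$. Let $\asymp$ denote equality up to factors bounded away from zero and infinity.

By Lemma 2.1(a), the symmetric body $\{v:\theta\pm v\in K\}$ lies between the $\|\cdot\|_\theta$-balls of radii $1$ and $\alpha$. It lies in $\{|v_1|\le t\}$ and contains $\pm\theta$. Its section by $v_1=0$ has volume $t^{d-1}u(y)$, and is the largest parallel section by Brunn's theorem. Thus $\sqrt{\det V(\theta)}\asymp t^du(y)$. Since $f(\theta)\asymp t^{\alpha-d}$ and $p_\theta(\theta)=f(\theta)e^{-\alpha-A(\eta)}$, Lemma 2.1(c) gives

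$$e^{A(\eta)}\asymp t^\alpha u(y),\qquad\pi(\theta)\,d\theta\asymp u(y)^{-\lambda}\,dy\,\frac{dt}{t}.\tag{3.3}$$

**(a)** Every convex body $\Omega\subset\mathbb R^{d-1}$ satisfies

$$\operatorname{vol}_{d-1}\{y\in\Omega:u(y)\le\epsilon\}\le C_\Omega\,\epsilon^{2/d},\qquad\epsilon>0.\tag{3.4}$$

This is the upper bound for the volume of the wet part, combined with the comparability of $u(y)$ and the smallest volume of a cap containing $y$ (Bárány & Larman, 1988; Bárány, 2008).

Let $\sigma(\theta)=\max\{|A(\eta)-\alpha\log t|,\,|\log t|\}$. Its sublevel sets are compact in $\Theta$ by (3.3), since $u$ tends to zero at $\partial\Omega$. Also $\|\nabla\sigma\|_\theta^*\le\sqrt\alpha+\alpha$ almost everywhere, because $\|\nabla_\theta A\|_\theta^*=\sqrt\alpha$ and $\|\nabla\log t\|_\theta^*\le1$.

Put $\Pi_j=\int_{\sigma\le j}\pi$. The hypothesis means that $\lambda\le2/d$, so (3.3) and (3.4) give

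$$\Pi_j\le Cj\sum_{i=0}^je^{(\lambda-2/d)i}\le C'j^2.$$

Hence $\liminf\Pi_{j+1}/\Pi_j=1$. For $h=\min\{1,(j+1-\sigma)_+\}$, the quotient in (2.1) is at most $C(\Pi_{j+1}-\Pi_j)/\Pi_j$. Thus $J(\Theta)=0$, and Corollary 2.1 applies.

**(b)** Write $y=rz$ with $z\in\partial\Omega$ and $0\le r<1$. Comparison with inner and outer tangent balls of fixed radii gives $u(y)\asymp(1-r)^{d/2}$. By (3.3), the radial weight of $\pi\,d\theta$ is comparable to

$$q(r)=r^{d-2}(1-r)^{-\lambda d/2}.$$

Now $\lambda d/2>1$, so $\int_0^rq\le Cr(1-r)q(r)$. For $h$ as in (2.1) and fixed $t$ and $z$, integration by parts gives

$$\int_0^1h\,q\,dr\le C\int_0^1r(1-r)\,|\partial_rh|\,q\,dr .$$

The vector $v=t(0,(1-r)y)$ satisfies $\theta\pm v\in K$. Therefore $\|v\|_\theta\le\alpha$, and $r(1-r)|\partial_rh|=|v\cdot\nabla h|\le\alpha\|\nabla h\|_\theta^*$. Integrating over $t$ and $z$ gives $J(\Theta)>0$, and Corollary 2.1 applies again. □

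### 3.3. Examples

**Example 3.1.** *(Polyhedral cones)* Let $f=1$ and let $K$ be polyhedral. Choose coordinates with $K\subset\{x_d\ge0\}$ and a facet $F$ in $\{x_d=0\}$. Multiplying $x_d$ by $t\to\infty$ sends $K$ to $F\times[0,\infty)$. By induction, $O$ is a limit of linear images of $K$. Theorem 3.1 and Corollary 2.1 show that $X/2$ is minimax under every lower bound, with minimax risk $d/2$. By Corollary 2.2, it is also minimax for the geometric distribution on $\Theta\cap\mathbb Z^d$, under the loss normalized by its own risk.

**Example 3.2.** *(Matrix cones)* On positive semidefinite $m\times m$ matrices with $m\ge2$, the carrier $f=1$ gives the Wishart model with $m+1$ degrees of freedom. Here $X/2$ is known not to be minimax. Now take the exponential model on the subcone of such matrices with non-negative entries. Multiplying the off-diagonal entries by $t\to\infty$ sends this cone to an orthant, so $X/2$ is minimax under every lower bound.

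**Example 3.3.** *(Circular cones)* Let $\Omega$ be a ball, $d\ge3$ and $f(x)=x_1^k$ with $k\ge0$. With or without a lower bound, the estimator $\frac{d+k}{2d+k}X$ is minimax if and only if $k\ge d(d-2)/2$. In $\mathbb R^3$ it is minimax for $k=3/2$ but not for $k=1$. By Remark 2.1, the threshold is the same for every sample size.

## 4. Concluding remarks

For a mean vector, the behaviour of $\lambda(\theta)$ no longer decides minimaxity. Even when this function is constant, the answer depends on the shape of the sample space. Theorem 2.1 determines that dependence for arbitrary restrictions, and Theorems 3.1 and 3.2 make it explicit for exponential and gamma models.

When $\delta_\lambda$ is not minimax, our improved estimator has no closed form, and we have not determined the minimax risk. For discrete models we have proved only the sufficient condition.

## Appendix

We use a moment inequality of Karlin, Proschan & Barlow (1961). If $Y\ge0$ has a log-concave density $q$ and $m_j=\mathbb EY^j$, then

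$$(j+1)\,m_j^2\ge j\,m_{j-1}m_{j+1},\qquad j\ge1,\tag{A.1}$$

with equality only for exponential laws. To see this, choose $ce^{-sy}$ with the same moments of orders $j-1$ and $j$ as $q$. Unless the two functions coincide, $q(y)-ce^{-sy}$ is non-negative on a bounded interval $(a,b)$ and non-positive outside it. Integrating against $y^{j-1}(y-a)(y-b)$ gives strict inequality.

PROOF OF LEMMA 2.1. **(a)** Let $y\in K\setminus\{0\}$ and $a=|\eta\cdot y|$. On a line $x+ty$, the conditional density of $t$ is $e^{-at}$ times a non-decreasing function that vanishes near $-\infty$. It is therefore a mixture of shifted exponential densities with rate $a$, and has variance at least $a^{-2}$. Hence $V\ge yy^\top/a^2$, which is the first claim.

The second claim is (A.1) with $j=1$, applied to the log-concave variable $\xi\cdot X$. The third follows from the second by duality.

**(b)** If $\|v\|_x\le1$, then $x\pm v\in K$, so

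$$2\|v\|_\theta\le\|x+v\|_\theta+\|x-v\|_\theta\le2|\eta\cdot x|.$$

If $\Lambda\theta-x\in K$, then $|\eta\cdot x|\le\Lambda\alpha$. The bound on $\pi$ holds because $\pi$ is homogeneous of degree $-d$ and decreases along directions in $K$. Finally, $\|x-\theta\|_\theta\le1/2$ gives $\theta\pm2(x-\theta)\in K$, and hence $x\sim_2\theta$.

**(c)** For $x\sim_2\theta$, monotonicity and homogeneity of $f$, together with $|\eta\cdot x|\le2\alpha$, give $p_\theta(x)\asymp p_\theta(\theta)$. Integrating over $\{\|x-\theta\|_\theta\le1/2\}$ yields the upper bound. Jensen's inequality and the Gaussian bound on entropy yield the lower bound:

$$\log p_\theta(\theta)\ge\mathbb E_\theta\log p_\theta(X)\ge-\tfrac12\log\det V(\theta)-C.$$

**(d)** The integral of $f$ over $\{x\in\Theta:|\eta\cdot x|\le t\}$ is proportional to $t^\alpha$, which gives the gamma law. If $V(x)=I$ and $\theta\sim_2x$, then (a) and (b) give $|X|\le C|\eta\cdot X|$ and $V(\theta)^{-1}\le CI$. The derivatives of $\eta\mapsto\theta$ are cumulants of $X$, so they are bounded. The chain rule then bounds those of the inverse. □

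PROOF OF LEMMA 2.2. It suffices to treat scalar functions. Suppose that $H$ is not in the closure of the transforms $\widehat\gamma$. Embed these functions in $C_0(\mathbb R^d)^{d+1}$ by $G\mapsto e^{-|\zeta|/2}(G,\nabla G)$. The Hahn–Banach and Riesz theorems give signed measures $\mu_0,\dots,\mu_d$ with $\int e^{|\zeta|/2}d|\mu_j|<\infty$ such that

$$\ell(G)=\int G\,d\mu_0+\sum_{j=1}^d\int\partial_jG\,d\mu_j$$

vanishes at every $\widehat\gamma$ but not at $H$. The function

$$\Phi(z)=\int e^{\zeta\cdot z}d\mu_0(\zeta)+\sum_{j=1}^dz_j\int e^{\zeta\cdot z}d\mu_j(\zeta)$$

is holomorphic on $\{|\operatorname{Re}z|<1/2\}$. Since $\ell(\widehat\gamma)=\int\gamma\Phi$, it vanishes on a real ball, and hence identically. Fourier inversion on $i\mathbb R^d$ gives $\ell(H)=0$, a contradiction. □

PROOF OF LEMMA 3.1. **(I) A one-dimensional inequality.** Fix a smooth non-decreasing $\chi$ on $[0,1]$, with $\chi=0$ on $[0,1/4]$ and $\chi'>0$ on $[1/2,1]$. For $Y$ with a log-concave density, put

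$$q(Y)=\frac{\mathbb EY_+^3}{\mathbb E|Y|^3},\qquad\phi_+(Y)=\chi(q(Y))\frac{(\mathbb EY_+^3)^5}{(\mathbb EY_+^4)^4},\qquad\phi(Y)=\phi_+(Y)-\phi_+(-Y),$$

where $\phi_+(Y)=0$ if $q(Y)\le1/4$. Note that $\phi(aY)=\phi(Y)/a$ for $a>0$. Let $Y_t$ have the law of $Y$ tilted by $e^{ty}$, and set

$$\Delta(Y)=\frac d{dt}\Big\{\mathbb E(e^{tY})\,\phi(Y_t)\Big\}\Big|_{t=0}.$$

We claim that $\Delta(Y)\ge0$, with equality only if $Y$ or $-Y$ is exponential. If $\mathbb P(Y>0)>0$, then

$$\mathbb E(e^{tY})\,\phi_+(Y_t)=\chi(q(Y_t))\,\frac{(\mathbb EY_+^3e^{tY})^5}{(\mathbb EY_+^4e^{tY})^4}.$$

The derivative of $q(Y_t)$ is non-negative, and is positive if $Y$ takes both signs. The logarithmic derivative of the fraction at $0$ is $5m_4/m_3-4m_5/m_4$, where $m_j=\mathbb EY_+^j$. It is non-negative by (A.1). The second term of $\phi$ contributes the same derivative with $-Y$ in place of $Y$, so $\Delta(Y)\ge0$.

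If $\Delta(Y)=0$ and, say, $q(Y)\ge1/2$, both derivatives above vanish. Then $Y\ge0$, and $Y$ is exponential by the equality case of (A.1).

**(II) The fields.** Let $\ell_i$ be the $i$th row of $T_\theta$. With $X\sim p_\theta$, define

$$F_i(\eta)=\phi(\ell_i\cdot X)\,\ell_i,\qquad Q=e^{-2A}\det V,\qquad B_i=VF_i/Q .$$

In natural coordinates, $B_i$ is the field $F_i/Q$, and $\pi\,d\theta=Qe^Ad\eta$. Therefore

$$\mathcal DB_i=Q^{-1}e^{-A}\operatorname{div}_\eta(e^AF_i),\qquad\|B_i\|_\theta=|\phi(\ell_i\cdot X)|/Q.\tag{A.2}$$

The construction is equivariant under lower triangular changes of coordinates with positive diagonal, and $Q$ is invariant. Both quantities in (A.2) thus depend only on $P(\theta)$, and the first defines $D_i$ on $\mathcal P$.

The field $F_i$ is a smooth function of $V$ and of the moments $\mathbb E(\ell\cdot X)_\pm^j$, $j=3,4$, at $\ell=\ell_i$. Their derivatives in $\eta$ and $\ell$ are built from expectations of continuous functions of polynomial growth. So both quantities in (A.2) are continuous on the compact space $\mathcal P$, and in particular bounded.

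**(III) The sign of $D_i$.** Take a pair in $\mathcal P_{i-1}$. For every natural parameter of its cone, $X_1,\dots,X_{i-1}$ are independent of each other and of the remaining coordinates. Hence $\ell_i$ is a positive multiple of the unit vector $e_i$, and $F_i=\phi(X_i)e_i$. By (A.2), $D_i=\Delta(X_i)/Q\ge0$.

Suppose that $D_i=0$. If $i=d$, the pair already lies in $\mathcal P_d$. Otherwise, after a reflection, $X_i$ is exponential. Write the points of the remaining cone factor $K''$ as $(t,y)$, with $t=x_i\ge0$, and its natural parameter as $(\eta_i,\xi)$.

Let $E=\{y:(1,y)\in K''\}$. Since $\eta_i+\xi\cdot y\le-|y|$ on $E$, the function $\xi\cdot y$ attains its maximum over $E$ at some $y_0$. The density of $X_i$ at $t>0$ is proportional to

$$e^{(\eta_i+\xi\cdot y_0)t}\,G(t),\qquad G(t)=\int_{t(E-y_0)}e^{\xi\cdot y}\,dy .$$

The convex sets $t(E-y_0)$ increase with $t$, so $G$ is non-decreasing. Since $\xi\cdot y\le0$ on them, $G(t)\le t^{d-i}G(1)$ for $t\ge1$. But $G$ is a multiple of an exponential function, so it is constant. The sets $t(E-y_0)$ therefore all coincide with one cone $K'''$, and

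$$K''=\{(t,\,ty_0+y):t\ge0,\ y\in K'''\}.$$

It follows that $(X_{i+1},\dots,X_d)-X_iy_0$ is independent of $X_i$. The covariance matrix is $I$, so $y_0=0$, and the pair lies in $\mathcal P_i$. □
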